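\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}_n}
\DeclareMathOperator{\Med}{Med}

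\begin{document}

\title{A Short Proof of the Consensus Theorem for Weighted-Median Opinion Dynamics with Prejudice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the weighted-median opinion dynamics with prejudice, all agents
simultaneously take a weighted median of the current opinions, and the
prejudiced agents mix it with a fixed value. Suppose that a portion of the
agents are prejudiced and that they share one prejudice. Zhang, Liu, Chen and
Mei proved that consensus is then reached from every initial state if and only
if no set of unprejudiced agents is cohesive. Their proof rests on six lemmas.
This paper derives the full theorem in three paragraphs from the definition of
the weighted median. The largest distance from the prejudice decreases to a
limit, and if that limit is positive, the agents who are at least that far away
infinitely often form an unprejudiced cohesive set. When there is no such set,
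a variant of the argument gives an exponential rate, attained on directed
cycles, and shows that for distinct prejudices the opinions approach the
interval spanned by the prejudices, although they need not converge.
\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics, weighted median, prejudice, cohesive set, consensus.
\end{IEEEkeywords}

\section{Introduction}

A basic question in opinion dynamics is whether a few committed agents can
bring a whole group to their view. The answer depends on how people combine the
opinions they hear. In the DeGroot model \cite{degroot} they take weighted
averages, and the Friedkin-Johnsen (FJ) model \cite{fj} adds a lasting pull
towards a prejudice. Under averaging, a common prejudice prevails as soon as
its influence reaches every agent along some path. Under the weighted-median
mechanism of Mei et al.\ \cite{micro} this is no longer enough. A set of
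unprejudiced agents can resist forever if it is \emph{cohesive}, that is, if
each member gives at least half of its weight to the set.

Zhang, Liu, Chen and Mei \cite{zlcm} combined the weighted median with
prejudice, in discrete time and with synchronous updates. Their main theorem
\cite[Theorem 4.1]{zlcm} says that, for a common prejudice, unprejudiced
cohesive sets are the only obstacle to consensus. The proof orders the
unprejudiced agents by successive elimination, bounds their opinions by the
prejudiced opinions over a window of past times, and establishes a decay
estimate by induction on blocks of time. It ends with a case analysis on the
position of the prejudice relative to the extreme opinions. The later extension
to higher-order interactions by Chen et al.\ \cite{higher} follows the same
steps.

This paper shows that all of these steps can be omitted. Its contributions are
the following.
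\begin{itemize}
\item We prove both directions of the consensus theorem under exactly the
hypotheses of \cite{zlcm}: any row-stochastic influence matrix, any initial
state, and a common prejudice held with any strengths in $(0,1]$. The proof
uses no lemma and no outside result. It reads a cohesive set off any trajectory
that fails to approach the prejudice.
\item Assuming that no unprejudiced set is cohesive, we recover by a similar
argument the exponential rate implicit in \cite{zlcm}. For distinct prejudices
the same bound holds for the distance to the interval that they span. Two
examples show that the bound can be attained, and that with distinct prejudices
the opinions may oscillate.
\end{itemize}

Section \ref{sec:def} gives the definitions and discusses earlier work.
Section \ref{sec:all} treats, for completeness, the case in which every agent
is prejudiced. Section \ref{sec:partial}, which does not depend on it, contains
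the new proof. Section \ref{sec:ex} gives the examples, and
Section \ref{sec:end} concludes.

\section{Basic Definition and Related Work}\label{sec:def}

Let $\V=\{1,\ldots,n\}$ be the set of agents, and let $\bx(t)\in\R^n$ collect
their opinions at time $t\in\N=\{0,1,\ldots\}$. The influence network
$\mathcal{G}(W)$ is given by a nonnegative matrix $W=(w_{ij})_{n\times n}$
whose rows sum to one. For $\mathcal{S}\subseteq\V$ we write
$w_i(\mathcal{S}):=\sum_{j\in\mathcal{S}}w_{ij}$. The all-ones vector is
$\one$, and $\|\bx\|_\infty=\max_i|x_i|$.

\subsection{Weighted-median opinion dynamics with prejudice}

\begin{definition}[Weighted median]\label{def:med}
An entry $m$ of $\bx\in\R^n$ is a \emph{weighted median} of $\bx$ for agent $i$
if
\begin{equation}\label{eq:med}
w_i(\{j:x_j\geq m\})\geq\tfrac12
\quad\text{and}\quad
w_i(\{j:x_j\leq m\})\geq\tfrac12 .
\end{equation}
The weighted median nearest to $x_i$ is denoted by $\Med_i(\bx)$.
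\end{definition}

Taking complements in (\ref{eq:med}) gives the form used in \cite{micro,zlcm}.
The value $\Med_i(\bx)$ is well defined. Indeed, the least entry that satisfies
the second inequality also satisfies the first. Moreover, an entry between two
weighted medians is a weighted median, so either $x_i$ is one or they all lie
on the same side of $x_i$.

Given $\lambda_i\in[0,1]$ and $u_i\in\R$, the model of \cite{zlcm} is
\begin{equation}\label{eq:sys}
x_i(t+1)=\lambda_iu_i+(1-\lambda_i)\Med_i(\bx(t)),
\quad i\in\V,\ t\in\N.
\end{equation}
Agent $i$ is \emph{prejudiced}, with prejudice $u_i$, if $\lambda_i>0$, and
\emph{unprejudiced} if $\lambda_i=0$.

\begin{definition}[Consensus]
System (\ref{eq:sys}) \emph{achieves asymptotic consensus} from $\bx(0)$ if
$x_1(t),\ldots,x_n(t)$ converge to a common limit.
\end{definition}

\begin{definition}[Cohesive set]
A nonempty set $\M\subseteq\V$ is \emph{cohesive} if $w_i(\M)\geq1/2$ for every
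$i\in\M$.
\end{definition}

\subsection{Cohesive sets in earlier work}

Cohesive sets were identified by Morris \cite{morris} as the obstacle to
contagion in threshold models; see also \cite[Ch.~19]{ek}. Mei et al.\
\cite{mei} brought them to the asynchronous weighted-median dynamics and used
them to describe its equilibria. In particular, the agents who hold an extreme
opinion at an equilibrium form a cohesive set. Versions of this fact appear in
the continuous-time model of Han et al.\ \cite{han} and in the mixed average
and median model of Cheng and Mei \cite[Theorem 5]{cheng}.

That fact is the closest precursor of our argument. Since it concerns
equilibria, it yields consensus only together with a convergence theorem. Han
et al.\ obtain one from non-expansiveness and an invariance principle. Cheng
and Mei use monotonicity, non-expansiveness and Krasnosel'skii-Mann iteration,
relying on an inertia term that (\ref{eq:sys}) lacks. We instead apply the
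extremal reasoning to the trajectory itself, through the familiar device of
keeping only what happens infinitely often. No separate convergence theorem is
then needed, and neither is monotonicity or continuity of $\Med_i$.

\section{Weighted-Median Prejudice Opinion Dynamics}\label{sec:all}

When every agent is prejudiced, the network plays no part in convergence. We
include this case so that both theorems of \cite{zlcm} are proved here. The
arguments of this section are condensed from \cite{zlcm,han}, and we claim no
novelty for them.

\begin{theorem}[{All agents prejudiced, \cite[Theorem 3.1]{zlcm}}]
\label{thm:all}
Suppose that $\lambda_{\min}:=\min_{i\in\V}\lambda_i>0$ in system
(\ref{eq:sys}).\\
i) There is a vector $\bx^*$, independent of $\bx(0)$, such that
\[
\|\bx(t)-\bx^*\|_\infty\leq(1-\lambda_{\min})^t\|\bx(0)-\bx^*\|_\infty,
\quad t\in\N.
\]
ii) Asymptotic consensus is achieved from every initial state if and only if
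$u_1=\cdots=u_n$.
\end{theorem}

\begin{lemma}[{Non-expansion, \cite[Theorem 8]{han}}]\label{lem:ne}
For all $i\in\V$ and $\bx,\by\in\R^n$ we have
$|\Med_i(\bx)-\Med_i(\by)|\leq\|\bx-\by\|_\infty$.
\end{lemma}

\begin{IEEEproof}
Put $m=\Med_i(\bx)$ and $m'=\Med_i(\by)$, and let
$\mathcal{A}=\{j:x_j\geq m\}$ and $\mathcal{B}=\{j:y_j\leq m'\}$. Suppose that
these sets are disjoint. Then $w_i(\mathcal{A})=w_i(\mathcal{B})=1/2$ by
(\ref{eq:med}), and $i$ lies outside one of them, say $\mathcal{A}$; the other
case is symmetric. The largest entry $z$ of $\bx$ below $m$ then satisfies
(\ref{eq:med}) and $x_i\leq z<m$, against the choice of $m$. So there is
$j\in\mathcal{A}\cap\mathcal{B}$, and
$m-m'\leq x_j-y_j\leq\|\bx-\by\|_\infty$. Now exchange $\bx$ and $\by$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
By Lemma \ref{lem:ne}, the update map of (\ref{eq:sys}) is a contraction of
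$(\R^n,\|\cdot\|_\infty)$ with constant $1-\lambda_{\min}$. By Banach's theorem
it has a unique fixed point $\bx^*$, and i) follows. Consensus means that this
fixed point has the form $c\one$. Finally, $c\one$ is fixed if and only if
$\lambda_i(u_i-c)=0$ for all $i$, which gives ii).
\end{IEEEproof}

\section{Weighted-Median Opinion Dynamics with Partial Prejudice}
\label{sec:partial}

Let $\V_1$ and $\V_2$ be the sets of prejudiced and unprejudiced agents. In
this section both are nonempty, and $n_2:=|\V_2|$.

\begin{theorem}[{Consensus with partial prejudice, \cite[Theorem 4.1]{zlcm}}]
\label{thm:main}
Suppose that $u_i=u$ for all $i\in\V_1$. Then system (\ref{eq:sys}) achieves
asymptotic consensus from every $\bx(0)\in\R^n$ if and only if no subset of
$\V_2$ is cohesive. In that case every opinion converges to $u$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
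Subtracting $u$ from all opinions subtracts $u$ from all weighted medians, so
we may assume $u=0$. Since $\Med_i(\bx)$ is an entry of $\bx$,
\begin{equation}\label{eq:step}
|x_i(t+1)|\leq(1-\lambda_i)\|\bx(t)\|_\infty,\quad i\in\V,\ t\in\N.
\end{equation}
Hence $\|\bx(t)\|_\infty$ is non-increasing. Let $a$ be its limit.

$(\Longleftarrow)$ Suppose that $a>0$. We show that
\[
\M:=\{i\in\V:\ |x_i(t)|\geq a\text{ for infinitely many }t\}
\]
is a cohesive subset of $\V_2$. It is nonempty, because
$\|\bx(t)\|_\infty\geq a$ for all $t$ and $\V$ is finite. For $i\in\M$,
inequality (\ref{eq:step}) gives $a\leq(1-\lambda_i)a$ in the limit, so
$\lambda_i=0$. Now fix $i\in\M$. Choose $t$ with $|x_i(t+1)|\geq a$, so large
that $|x_j(t)|<a$ for all $j\notin\M$. As $\lambda_i=0$, the number
$m=x_i(t+1)$ is a weighted median of $\bx(t)$ for $i$. If $m\geq a$, then $\M$
contains $\{j:x_j(t)\geq m\}$, and if $m\leq-a$, it contains
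$\{j:x_j(t)\leq m\}$. Either way $w_i(\M)\geq1/2$ by (\ref{eq:med}), as
required. Therefore, if no subset of $\V_2$ is cohesive, then $a=0$ and all
opinions converge to $0$.

$(\Longrightarrow)$ Let $\M\subseteq\V_2$ be cohesive, and take $\bx(0)=\one$.
By (\ref{eq:step}), no opinion ever exceeds $1$. If all members of $\M$ hold
opinion $1$ at time $t$, then $m=1$ satisfies (\ref{eq:med}) for each $i\in\M$.
It is the weighted median nearest to $x_i(t)=1$, so $x_i(t+1)=1$. Thus the
members of $\M$ hold opinion $1$ forever. But for $k\in\V_1$,
(\ref{eq:step}) gives $x_k(t)\leq1-\lambda_k<1$ for all $t\geq1$, so consensus
fails.
\end{IEEEproof}

\begin{remark}
In \cite{zlcm}, Lemma 4.1 locates the median by sorting the opinions and
analyzing ties, and Lemma 4.2 deduces an invariance property of cohesive sets.
Above, the tie-breaking rule is needed only when an agent's own opinion is
already a weighted median. Lemma 4.3 there gives the elimination order and the
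window bound, and Lemma 4.6 gives the decay estimate. The definition of $\M$
replaces both. Lemmas 4.4 and 4.5, on the monotonicity of the extreme opinions,
and the final case analysis are replaced by (\ref{eq:step}).
\end{remark}

\begin{remark}
The sufficiency proof never uses the tie-breaking rule. It remains valid word
for word if each agent selects an arbitrary weighted median at each time, in
which case the update need not be continuous or monotone.
\end{remark}

\subsection{Convergence rate and distinct prejudices}

Theorem \ref{thm:main} asserts no rate, but one can be extracted from
\cite[Lemmas 4.3 and 4.6]{zlcm}. We recover it by replacing ``infinitely
often'' with ``at some time $t\geq k$''. This produces a shrinking chain of
sets, which plays the role of the elimination order of \cite{zlcm}. The
prejudices may now differ.

Let $U$ be the smallest interval containing all $u_i$ with $i\in\V_1$, and let
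$d(z)$ be the distance from $z\in\R$ to $U$. Put
\[
D(t):=\max_{i\in\V}d(x_i(t)),\qquad \lambda:=\min_{i\in\V_1}\lambda_i>0.
\]
For a common prejudice $u$ we have $D(t)=\|\bx(t)-u\one\|_\infty$.

\begin{proposition}\label{prop:rate}
If no subset of $\V_2$ is cohesive, then every trajectory of system
(\ref{eq:sys}) satisfies
\begin{equation}\label{eq:rate}
D(t)\leq(1-\lambda)^{\lfloor t/(n_2+1)\rfloor}D(0),\quad t\in\N,
\end{equation}
where $0^0=1$.
\end{proposition}

\begin{IEEEproof}
Since $d$ is convex and vanishes on $U$, we have
$d(x_i(t+1))\leq(1-\lambda_i)D(t)$ for all $i$. Hence $D$ is non-increasing,
and the sets
\[
\M_k:=\{i:\ d(x_i(t))>(1-\lambda)D(0)\text{ for some }t\geq k\}
\]
satisfy $\V_2\supseteq\M_1\supseteq\M_2\supseteq\cdots$.

Let $k\geq1$ and $i\in\M_{k+1}$. For some $t\geq k$, the number
$m=x_i(t+1)=\Med_i(\bx(t))$ has $d(m)>(1-\lambda)D(0)$. According as $m$ lies
to the right or to the left of $U$, the set $\M_k$ contains
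$\{j:x_j(t)\geq m\}$ or $\{j:x_j(t)\leq m\}$. So $w_i(\M_k)\geq1/2$.

It follows that $\M_{k+1}=\M_k\neq\emptyset$ would make $\M_k$ cohesive. The
chain therefore shrinks strictly until it is empty, and
$\M_{n_2+1}=\emptyset$. Thus $D(n_2+1)\leq(1-\lambda)D(0)$. Restarting every
$n_2+1$ steps gives (\ref{eq:rate}).
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\begin{example}[The rate is attained]
Let $\mathcal{G}(W)$ be the directed cycle with $w_{1n}=1$ and $w_{i,i-1}=1$
for $2\leq i\leq n$. Let agent $1$ be the only prejudiced agent, with $u_1=0$
and $\lambda_1=\lambda$. No subset of $\V_2$ is cohesive, since its least
member gives it weight zero. The system reads $x_1(t+1)=(1-\lambda)x_n(t)$ and
$x_i(t+1)=x_{i-1}(t)$ for $i\geq2$. From $\bx(0)=\one$ we get
$x_n(t)=(1-\lambda)^{\lfloor t/n\rfloor}$. As $n=n_2+1$, equality holds in
(\ref{eq:rate}) at every time.
\end{example}

\begin{example}[Distinct prejudices]\label{ex:osc}
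Let $n=4$ and $\V_1=\{1,2\}$, with $u_1=0$, $u_2=1$ and any
$\lambda_1,\lambda_2\in(0,1]$. Take
\[
W=\frac13\begin{pmatrix}3&0&0&0\\0&3&0&0\\1&1&0&1\\1&1&1&0\end{pmatrix}.
\]
Agents $3$ and $4$ give weight $1/3$ to $\V_2$, so no subset of $\V_2$ is
cohesive. For $p,q\in[0,1]$, one step maps $(0,1,p,q)^\top$ to
$(0,1,q,p)^\top$. The system thus has a continuum of equilibria, where $p=q$,
and orbits of period two, where $p\neq q$.
\end{example}

\section{Concluding Remarks}\label{sec:end}

The consensus theorem of \cite{zlcm} follows from one observation: if the
opinions do not converge to the common prejudice, then the agents who keep
reaching the limiting distance from it are unprejudiced and give at least half
of their weight to their own set.

Zhang et al.\ ask about convergence when the prejudices differ. In the absence
of unprejudiced cohesive sets, Proposition \ref{prop:rate} shows that the
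opinions approach the interval spanned by the prejudices, while
Example \ref{ex:osc} shows that they need not converge. We do not give a
criterion for convergence in that setting.

\end{document}
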